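# On the Canonical Form, Ordinal Identifiability and Stability of Hierarchical Choquet Models

Claude

*Autonomous unpublished manuscript*

### Abstract

The parameters of a decision model can be interpreted only to the extent that they are determined by the preferences it expresses. This paper determines that extent for hierarchical Choquet integrals with unknown marginal utilities. Bresson et al. (2021) stated that these models are identifiable from their numerical scores, under two structural assumptions and a smoothness assumption. We show that their statement needs a correction, and replace it by a necessary and sufficient condition that uses none of the three assumptions. Two contraction rules bring every model to a unique reduced form, and two models compute the same function exactly when they share their utilities and their reduced form. Scores are not needed: the preference order already determines the reduced form, and it determines the utilities unless the model is built from minima and maxima alone. Finally, reduced models that are close as functions have the same hierarchy and close parameters, with explicit polynomial bounds. This answers a question raised by Bresson et al., and extends identifiability from scores to sufficiently fine finite attribute scales.

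## 1 Introduction

In multi-criteria decision aid (MCDA), a decision maker (DM) compares alternatives described by several attributes. A hierarchical Choquet integral (HCI) takes the marginal utilities of these attributes and combines them along a tree, with one Choquet integral (CI) at each internal node. An HCI together with its utilities is called a UHCI.

**Example 1.** A DM ranks candidates for a bilingual post using four tests: 1. Written French, 2. Oral French, 3. Written German, 4. Oral German. Each language is rated by the mean utility of its two tests, and a candidate is rated by the weaker language. With $a_i$ the utility on test $i$, the score is
$$\min\Big(\frac{a_1+a_2}{2},\ \frac{a_3+a_4}{2}\Big).$$

A DM who is shown this model will read its two intermediate nodes as concepts and its weights as importances. This reading is justified if no different model explains the same preferences. The reference result on this question is Theorem 3 of Bresson et al. (2021). It leaves three issues open.

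- Its assumptions exclude weighted sums and minima, hence every node of Example 1. They also admit some models that are not identifiable (Example 2).
- It requires equal numerical scores, whereas a DM usually supplies comparisons.
- It says nothing about models that are only approximately equal.

This paper addresses the three issues. Theorem 3 describes all UHCIs that represent the same preference order as a given one, for utilities with dense range in $[0,1]$. Corollary 2 characterizes the models that have no other representation at all. Theorem 2 shows that reduced models on $n$ criteria, with a margin $\eta$ from degeneracy and at distance $\varepsilon<\eta^4/(768n^2)$, have the same tree and parameters within $8\varepsilon/\eta$.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 identifies the utilities and the aggregation function, with no knowledge of the tree. Section 5 identifies the tree and its parameters. The proofs are in Appendix A.

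## 2 Related Work

HCIs can be learned with their marginal utilities when the tree is given (Bresson et al. 2020). The closest work to ours is (Bresson et al. 2021), which treats identifiability first on a fixed tree and then on an unknown one. We use two of its ideas. The first is to set criteria to 0 or 1 so that the model becomes affine along a path of the tree. The second is that the frontiers between linear pieces carry information on the hierarchy. Identifiability has since been studied for other MCDA models, such as pairs of additive value functions (Auriau et al. 2026), but we know of no later improvement for HCIs.

For a single CI, Labreuche (2018) and Timonin (2016) give axiomatizations that do not assume commensurate criteria. Timonin also derives uniqueness properties from the preference order, with affine freedom where criteria trade off and ordinal freedom elsewhere. Our Theorem 1 is a hierarchical counterpart of that result. Its proof ends with the classical reduction to Cauchy's equation (Aczél 1966).

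Our two contraction rules rest on known facts. Sugeno, Fujimoto, and Murofushi (1995) characterize hierarchical decompositions of a single CI through inclusion-exclusion coverings. The CIs with $\{0,1\}$-valued measures are the lattice polynomials (Murofushi and Sugeno 1993). Our contribution is that these two rules account for *all* coincidences between HCIs, and do so stably.

Tree decompositions have also been studied for monotone Boolean functions (Birnbaum and Esary 1965), separable preferences (Gorman 1968) and analytic functions (Farhoodi et al. 2019). We borrow from separability theory the principle that a criterion outside a subtree cannot reverse a preference inside it. These results do not directly give ours: HCIs are real-valued, generally neither strictly increasing nor smooth, and each of their nodes must be a CI.

## 3 Formal Background

### 3.1 General Preference Model

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $X=X_1\times\dots\times X_n$ for arbitrary sets $X_i$. We consider models
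$$\mathcal F(x)=\mathcal A(u_1(x_1),\dots,u_n(x_n)),$$
with marginal utilities $u_i:X_i\to[0,1]$ and an aggregation function $\mathcal A$. The *preference order* of $\mathcal F$ is defined by $x\succeq y\iff\mathcal F(x)\ge\mathcal F(y)$. We write $\|\cdot\|$ for the supremum norm, taken over the unit cube for aggregation functions, and $\mathbf 1$ for an all-ones vector.

### 3.2 Choquet Integral

**Definition 1.** A *fuzzy measure* (FM) on a finite set $D$ is a map $\mu:2^D\to[0,1]$ that is non-decreasing for inclusion, with $\mu(\emptyset)=0$ and $\mu(D)=1$. It is *Boolean* if its only values are 0 and 1.

For $c\notin S$, put $\Delta_c\mu(S)=\mu(S\cup\{c\})-\mu(S)$. The *weight* of $c$ in an ordering of $D$ is $\Delta_c\mu(S)$, where $S$ is the set of predecessors of $c$. The weights in an ordering are non-negative and sum to 1.

**Definition 2** (Choquet 1953). For $a\in\mathbb R^D$, take any ordering of $D$ along which $a$ is non-increasing, and let $w_c$ be its weights. Then $C_\mu(a)=\sum_c w_ca_c$.

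On the unit cube, this is equivalent to
$$C_\mu(a)=\int_0^1\mu(\{c:a_c>t\})\,dt.\tag{1}$$
One can also write $C_\mu(a)=\sum_{S\neq\emptyset}m(S)\min_{c\in S}a_c$ for unique *Möbius coefficients* $m(S)$.

### 3.3 Hierarchical Choquet Integral

A *hierarchy* $\mathcal T$ is a rooted tree with leaf set $N$, in which each internal node has at least two children. We write $r$ for the root, $\mathrm{Ch}(k)$ for the children of a node $k$, and $\mathrm{Lf}(k)$ for the leaves of its subtree. For a set $S$ of nodes, $\mathrm{Lf}(S)$ is the union of their leaf sets. Two hierarchies are the same if they have the same sets $\mathrm{Lf}(k)$.

**Definition 3.** An *HCI* consists of a hierarchy and an FM $\mu_k$ on $\mathrm{Ch}(k)$ for each internal node $k$. Its node values are $\mathcal A_i(a)=a_i$ at the leaves and
$$\mathcal A_k(a)=C_{\mu_k}\big((\mathcal A_c(a))_{c\in\mathrm{Ch}(k)}\big)$$
at internal nodes, and $\mathcal A=\mathcal A_r$. A *UHCI* is an HCI with marginal utilities $u=(u_i)_{i\in N}$. Its node scores are $\mathcal F_k=\mathcal A_k\circ u$. It is a *lattice model* if all its FMs are Boolean.

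Each $\mathcal A_k$ is a non-decreasing function on $\mathbb R^{\mathrm{Lf}(k)}$, and
$$\mathcal A_k(\alpha a+b\mathbf 1)=\alpha\mathcal A_k(a)+b\qquad(\alpha\ge0,\ b\in\mathbb R).\tag{2}$$
It is therefore 1-Lipschitz for the supremum norm. Primed symbols refer to a second model on the same set $X$.

## 4 Identifiability of the Utilities and Scores

The two models compared in this section may have different hierarchies.

### 4.1 Assumptions

All UHCIs are assumed to satisfy two conditions, both taken from (Bresson et al. 2021).

**A1.** For every $i$, $\inf u_i=0$ and $\sup u_i=1$.

**A2.** No criterion is useless: $\mathcal F$ depends on every $x_i$.

We assume no continuity or differentiability of the $u_i$. The richness of the attribute scales is measured by the *mesh*
$$\rho(\mathcal F)=\max_{i\in N}\ \sup_{t\in[0,1]}\ \inf_{x_i\in X_i}|t-u_i(x_i)|.$$
A model is *dense* if its mesh is 0. Continuous normalized utilities on intervals, the setting of the proofs in (Bresson et al. 2021), give dense models. Some condition on the mesh is needed to identify the tree. Indeed, if all utilities take values in $\{0,1\}$, every HCI agrees with a single CI.

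### 4.2 Recovering the Score of a Node

For a node $k$ with parent $p$, let
$$\lambda_k=\max_{S\subseteq\mathrm{Ch}(p)\setminus\{k\}}\Delta_k\mu_p(S).$$
The *influence* of a node is defined by $L_r=1$ and $L_k=\lambda_kL_p$. It cannot increase along a path towards the leaves. The first lemma says that the largest slope along a path is attained in a single context, over the whole unit cube.

**Lemma 1.** *Let $\ell$ be a node in the subtree of $k$. Let $\gamma\in[L_\ell,1]$ be the product of the numbers $\lambda$ along the path from $k$ (excluded) to $\ell$ (included).*

*(a) If $a$ and $b$ agree outside $\mathrm{Lf}(\ell)$, then $\mathcal A_k(a)-\mathcal A_k(b)\le\gamma\max\{\mathcal A_\ell(a)-\mathcal A_\ell(b),0\}$.*

*(b) There are $z\in\{0,1\}^{\mathrm{Lf}(k)\setminus\mathrm{Lf}(\ell)}$ and a constant $d$ such that $\mathcal A_k(a,z)=\gamma\mathcal A_\ell(a)+d$ for all $a\in[0,1]^{\mathrm{Lf}(\ell)}$.*

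This gives a formula for the score of a node, in which only its leaf set needs to be known.

**Lemma 2.** *For every node $k$, with $B=\mathrm{Lf}(k)$, we have $L_k>0$ and*
$$L_k\,\mathcal F_k(x_B)=\sup_{y_B,\ z_{N\setminus B}}\big[\mathcal F(x_B,z_{N\setminus B})-\mathcal F(y_B,z_{N\setminus B})\big].\tag{3}$$
*Let $\varepsilon=\|\mathcal F-\mathcal F'\|$ and $L=\min_{i\in N}L_i$. If a node $k'$ of $\mathcal F'$ also has leaf set $B$, then:*

*(a) $\|\mathcal F_k-\mathcal F'_{k'}\|\le4\varepsilon/L_k$. In particular, $\|u_i-u'_i\|\le4\varepsilon/L_i$ for all $i\in N$.*

*(b) $|\mathcal A_k-\mathcal A'_{k'}|$ is at most $8\varepsilon/L$ on $\{0,1\}^B$, and at most $8\varepsilon/L+2\rho(\mathcal F)$ on $[0,1]^B$.*

The values of $\mu_k$ are values of $\mathcal A_k$ on $\{0,1\}^B$. Taking $\varepsilon=0$ and $\mathcal T=\mathcal T'$ thus recovers the fixed-hierarchy theorem of Bresson et al. (2021).

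### 4.3 Main Result

We now replace scores by comparisons.

**Theorem 1.** *Let $\mathcal F$ and $\mathcal F'$ be dense UHCIs with the same preference order. Then $\mathcal A=\mathcal A'$ as functions, and there is an increasing homeomorphism $\varphi$ of $[0,1]$ such that $u'_i=\varphi\circ u_i$ for all $i$. If $\mathcal F$ is not a lattice model, then $\varphi$ is the identity.*

A single value strictly between 0 and 1, in any FM of the tree, therefore fixes the scale of every criterion. The proof (Section A.1) writes $\mathcal F'=\varphi\circ\mathcal F$. On each interior level set, it finds a point where two criteria trade off and both aggregation functions are locally linear. This forces $\varphi$ to be affine near that level.

## 5 Full Identifiability

It remains to decide when two HCIs compute the same function. Bresson et al. (2021, Theorems 2 and 3) state that they must coincide if the utilities are piecewise $C^1$ and every internal node satisfies the following two conditions.

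- **H1.** Join two children when both belong to a set with non-zero Möbius coefficient. The resulting graph is connected.
- **H2.** At least two Möbius coefficients are non-zero.

These conditions are not sufficient.

**Example 2.** Write $\wedge$ for the minimum, and take identity utilities on $[0,1]$. The CI $\max(s,t)=s+t-s\wedge t$ satisfies H1 and H2, yet
$$\max(\max(a_1,a_2),a_3)=\max(a_1,\max(a_2,a_3)).$$
The failure also occurs outside lattice models. With $g(s,t)=(s+t+s\wedge t)/3$,
$$g(\max(a_1,a_2),a_3)=\tfrac13\big(a_1+a_2+a_3-a_1\wedge a_2+a_1\wedge a_3+a_2\wedge a_3-a_1\wedge a_2\wedge a_3\big).$$
The left side has two internal nodes, the right side is a single CI, and both satisfy H1 and H2.

The step that fails is Lemma 9 of that paper, according to which the supports of the linear pieces of a node connect its leaves. Forbidding Boolean FMs does not restore that lemma.

**Example 3.** On $\{1,2,3\}$, let $\mu$ equal $\frac12$ on $\{1\}$ and $\{1,3\}$, equal 0 on $\{2\}$ and $\{3\}$, and equal 1 on $\{1,2\}$ and $\{2,3\}$. Then $C_\mu(a)$ is $(a_1+a_2)/2$ if $a_1\ge a_2$, and the median of $a_1,a_2,a_3$ otherwise. Criterion 3 is useful, but never shares a linear piece with another criterion.

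A different argument is thus required. Section 5.1 defines the reduced form, Section 5.2 shows that it is stable, and Section 5.3 deduces the classification.

### 5.1 Reduction of a UHCI

**Definition 4.** A non-root internal node $k$ with parent $p$ is *removable* if

- **(R1)** $\mu_k$ is Boolean, or
- **(R2)** $\Delta_k\mu_p(S)$ does not depend on $S$, that is, $k$ enters its parent additively.

To *contract* $k$, delete it, attach its children to $p$, and give $p$ the set function
$$\mu^*(S\cup R)=\mu_p(S)+\mu_k(R)\,\Delta_k\mu_p(S),\qquad S\subseteq\mathrm{Ch}(p)\setminus\{k\},\ R\subseteq\mathrm{Ch}(k).\tag{4}$$
A model is *reduced* if it has no removable node.

**Lemma 3.** *The set function $\mu^*$ is an FM, and contracting a removable node leaves the function $\mathcal A$ unchanged.*

Contracting removable nodes until none is left takes at most $n-2$ steps. The resulting hierarchy and FMs are called a *reduced form* of the model.

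### 5.2 Stability of the Reduced Hierarchy

For a non-root internal node $k$ with parent $p$, define
$$\beta_k=\max_{S\subseteq\mathrm{Ch}(k)}\min\{\mu_k(S),1-\mu_k(S)\},\qquad \iota_k=\max_{\ell,S}\big|\Delta_k\mu_p(S\cup\{\ell\})-\Delta_k\mu_p(S)\big|.$$
In $\iota_k$, the node $\ell$ ranges over the siblings of $k$, and $S\subseteq\mathrm{Ch}(p)\setminus\{k,\ell\}$. Condition R1 means $\beta_k=0$, and R2 means $\iota_k=0$.

**Definition 5.** The *margin* of a model is the smallest of the numbers $L_i$, for $i\in N$, and $\beta_k,\iota_k$, for non-root internal nodes $k$.

A UHCI is thus reduced exactly when its margin is positive. The model of Example 1 has margin $\frac12$.

The next two lemmas share the following setting.

> $(\ast)$ $\mathcal A$ is an HCI with margin at least $\eta>0$, and $k$ is an internal child of its root. $\mathcal A'$ is any HCI on the same $n$ leaves, with root $r'$, such that $\delta:=\|\mathcal A-\mathcal A'\|<\eta^3/(96n^2)$.

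A child of $k$ is called *heavy* in an ordering of $\mathrm{Ch}(k)$ if its weight is at least $\eta/(4n)$.

**Lemma 4.** *Assume $(\ast)$. If two distinct children $c_1,c_2$ of $k$ are heavy in the same ordering, then $\mathrm{Lf}(c_1)\cup\mathrm{Lf}(c_2)$ lies below a single child of $r'$.*

To see why, vary one leaf below $c_1$ and one below $c_2$. In this plane, $\mathcal A$ bends along a decreasing line. If the two leaves were separated at $r'$, then $\mathcal A'$ would be affine on a rectangle straddling that line.

Lemma 4 says nothing about a child such as criterion 3 in Example 3. That criterion decides which of $a_1$ and $a_2$ counts, so it can reverse a preference on these two criteria. The next lemma shows that every leaf that might be left out produces such a reversal, which is impossible from outside a subtree.

**Lemma 5.** *Assume $(\ast)$. Then all of $\mathrm{Lf}(k)$ lies below a single child of $r'$.*

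Applying Lemma 5 in both directions, from the root downwards, gives the stability theorem.

**Theorem 2.** *Let $\mathcal F$ and $\mathcal F'$ be UHCIs with margins at least $\eta>0$, and let $\varepsilon=\|\mathcal F-\mathcal F'\|$. If*
$$\frac{8\varepsilon}{\eta}+2\rho(\mathcal F)<\frac{\eta^3}{96n^2},\tag{5}$$
*then $\mathcal T=\mathcal T'$, and for all $i$, $k$ and $S$,*
$$\|u_i-u'_i\|\le\frac{4\varepsilon}{\eta},\qquad|\mu_k(S)-\mu'_k(S)|\le\frac{8\varepsilon}{\eta}.$$

For dense models, (5) reads $\varepsilon<\eta^4/(768n^2)$. Setting $\varepsilon=0$ instead gives an exact result that applies to finite attribute scales.

**Corollary 1.** *Two UHCIs with margins at least $\eta$ and mesh below $\eta^3/(192n^2)$ that compute the same function have the same hierarchy, FMs and utilities.*

The tolerance in Theorem 2 has to depend on the margin.

**Example 4.** For $0<\eta\le\frac12$, let $g(s,t)=(1-2\eta)(s\wedge t)+\eta(s+t)$. The model $g(a_1,a_2)\wedge a_3$ has margin $\eta$. It is within $\eta$ of the single CI $a_1\wedge a_2\wedge a_3$, which has margin 1 and a different hierarchy.

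### 5.3 Main Result

**Theorem 3.** *Let $\mathcal F$ and $\mathcal F'$ be dense UHCIs, with arbitrary hierarchies.*

1. *$\mathcal F$ has exactly one reduced form.*
2. *$\mathcal F$ and $\mathcal F'$ compute the same function if and only if they have the same reduced form and the same utilities.*
3. *If $\mathcal F$ is not a lattice model, then $\mathcal F$ and $\mathcal F'$ have the same preference order if and only if they have the same reduced form and the same utilities.*
4. *If $\mathcal F$ is a lattice model, then they have the same preference order if and only if they have the same reduced form and $u'_i=\varphi\circ u_i$ for all $i$, for one increasing homeomorphism $\varphi$ of $[0,1]$.*

Among dense models, the reduced ones thus form an identifiable class that loses no expressive power. Adding any other dense model to this class destroys identifiability.

Theorem 3 also shows how to repair the earlier statement. Since $\Delta_k\mu_p(S)=\sum_{R\subseteq S}m(R\cup\{k\})$, condition R2 says that $k$ is an isolated vertex in the graph of H1. Hence H1 excludes R2, and the statement of Bresson et al. (2021) becomes true when H2 is replaced by "no non-root FM is Boolean". It is true as written for models with non-negative Möbius coefficients. Indeed, the coefficients of a Boolean FM are integers that sum to 1, so H2 then excludes R1.

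We finally compare a model with competitors that need not be reduced.

**Definition 6.** An FM $\mu$ on $D$ *splits* if there is a set $B\subsetneq D$ with $|B|\ge2$ such that one of the following holds.

- **(S1)** For some Boolean FM $\nu$ on $B$ and all $S\subseteq D$, $\mu(S)$ equals $\mu(S\cup B)$ if $\nu(S\cap B)=1$, and equals $\mu(S\setminus B)$ otherwise.
- **(S2)** For all $S\subseteq D$, $\mu(S)=\mu(S\cap B)+\mu(S\setminus B)$.

**Corollary 2.** *A dense UHCI is the only UHCI computing its function if and only if it is reduced and none of its FMs splits. It is the only dense UHCI with its preference order if and only if, in addition, it is not a lattice model.*

**Example 5** (Ex. 1 cont.). The model of Example 1 is reduced and is not a lattice model, and an FM on two elements cannot split. With dense utilities, the ranking of all possible candidates therefore determines its tree, its weights and its utilities.

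**Corollary 3.** *Let $\mathcal F$ be dense and reduced. There is $\varepsilon_0>0$ with the following property. If a UHCI $\mathcal F'$, reduced or not, satisfies $\varepsilon=\|\mathcal F-\mathcal F'\|<\varepsilon_0$, then for every node $k$ of $\mathcal F$ there is a node $k'$ of $\mathcal F'$ with the same leaves, and $\|\mathcal F_k-\mathcal F'_{k'}\|\le4\varepsilon/L_k$.*

## 6 Conclusion and Perspectives

The preference order of a dense UHCI leaves three things undetermined: the presence of Boolean nodes, the presence of nodes that enter their parent additively, and, for lattice models only, a common rescaling of the utilities. Everything else is identifiable. A learned model can be reduced by formula (4) before it is shown to an expert, at no cost in accuracy.

Two questions remain. The first is the optimal tolerance in Theorem 2, which for dense models lies between $\eta^4/(768n^2)$ and a quantity of order $\eta$. The second is a quantitative version of Theorem 1. Our stability bounds concern scores, and an analogue for finitely many noisy comparisons would be a step towards sample complexity bounds for learning the hierarchy.

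## A Proofs

### A.1 Proofs for the Utilities and Scores

**Proof of Lemma 1:** Consider one node $c$ with parent $p$, and fix the values of its siblings. The value of $p$ is a continuous piecewise affine function of the value of $c$. Its slopes have the form $\Delta_c\mu_p(S)$, so they lie in $[0,\lambda_c]$. Composing along the path gives (a).

Now let $S$ attain $\lambda_c$. Set the leaves below $S$ to 1, and those below the other siblings of $c$ to 0. When $c$ has value $t\in[0,1]$, the value of $p$ is $\mu_p(S)+\lambda_ct$. Different steps of the path fix disjoint sets of leaves, so composing gives (b). $\square$

**Proof of Lemma 2:** By Lemma 1(a) and $\mathcal F_k\ge0$, the supremum in (3) is at most $L_k\mathcal F_k(x_B)$. By A1, we can let the utilities of $y_B$ tend to 0, and those of $z_{N\setminus B}$ tend to the context of Lemma 1(b). Continuity of $\mathcal A$ gives the reverse inequality. By (3) and A2, $L_k>0$.

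(a) Applying (3) to both models gives $\|L_k\mathcal F_k-L'_{k'}\mathcal F'_{k'}\|\le2\varepsilon$. Both node scores have supremum 1, so $|L_k-L'_{k'}|\le2\varepsilon$. Hence $L_k\|\mathcal F_k-\mathcal F'_{k'}\|\le4\varepsilon$.

(b) Let $a=u(x)$. By (a) and the Lipschitz property,
$$|\mathcal A_k(a)-\mathcal A'_{k'}(a)|\le|\mathcal F_k(x)-\mathcal F'_{k'}(x)|+|\mathcal A'_{k'}(u'(x))-\mathcal A'_{k'}(u(x))|\le8\varepsilon/L.$$
This bound extends to the closure of $\prod_{i\in B}u_i(X_i)$. That closure contains $\{0,1\}^B$, and every point of the cube is within $\rho(\mathcal F)$ of it. Since both functions are 1-Lipschitz, (b) follows. $\square$

**Proof of Theorem 1:**

*Step 1: a functional equation.* We claim that $u_i(x_i)>u_i(y_i)$ if and only if $(x_i,z)\succ(y_i,z)$ for some $z$. The "if" part follows from monotonicity. For the converse, take $z$ with utilities close to the context of Lemma 1(b), and use $L_i>0$. The same holds for $u'_i$, so $u_i$ and $u'_i$ order $X_i$ in the same way.

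Hence $u'_i=\psi_i\circ u_i$ and $\mathcal F'=\varphi\circ\mathcal F$, where $\psi_i$ and $\varphi$ are increasing bijections between the corresponding ranges. These ranges are dense in $[0,1]$; for $\mathcal F$ and $\mathcal F'$, this follows from (2) and continuity.

An increasing bijection between dense subsets of $[0,1]$ extends to an increasing homeomorphism of $[0,1]$. Indeed, a monotone extension is strictly increasing because the domain is dense, and has no jump because the range is dense. With $\psi(a)=(\psi_i(a_i))_{i\in N}$, continuity now gives
$$\varphi(\mathcal A(a))=\mathcal A'(\psi(a))\qquad\text{for all }a\in[0,1]^N.\tag{6}$$

*Step 2: lattice models.* A CI with a Boolean FM returns one of its arguments, selected by their ordering alone. It therefore commutes with $\varphi$. If $\mathcal F$ is a lattice model, then $\mathcal F'=\varphi\circ\mathcal F$ is also computed by the UHCI with aggregation function $\mathcal A$ and utilities $\varphi\circ u_i$. Lemma 2 with $\varepsilon=0$ gives $u'_i=\varphi\circ u_i$ and $\mathcal A'=\mathcal A$.

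From now on, assume that some $\mu_k$ is not Boolean.

*Step 3: a linear piece with two criteria.* Fixing an ordering at every internal node turns $\mathcal A$ into a linear form $w\cdot a$, where $w$ is a probability vector. Let $W$ be the finite set of these vectors, so that $\mathcal A(a)\in\{w\cdot a:w\in W\}$ for every $a$. Call $a\in\mathbb R^N$ *regular* for $\mathcal A$ if the numbers $w\cdot a$, $w\in W$, are pairwise distinct.

Regular points form a dense open set. By continuity, $\mathcal A$ equals a single form $w\cdot a$ near each of them. The maps $a\mapsto\alpha a+b\mathbf 1$ with $\alpha>0$ preserve regularity and the gradient $w$. The same holds for $\mathcal A'$.

Suppose that the gradient at every regular point has only one non-zero entry. By density, $\mathcal A(a)\in\{a_1,\dots,a_n\}$ everywhere, so $\mathcal A$ takes only two values on $\{0,1\}^N$. But by Lemma 1(b), it takes there all the values $L_k\mu_k(S)+d$, of which there are at least three. Hence some regular point $a^0$ has a gradient $w$ with $w_i,w_j>0$ for some $i\ne j$.

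*Step 4: $\varphi$ is locally affine.* Fix $\theta\in(0,1)$. By (6), $\psi$ is a homeomorphism between
$$\Sigma=\{a\in(0,1)^N:\mathcal A(a)=\theta\}\quad\text{and}\quad\Sigma'=\{b\in(0,1)^N:\mathcal A'(b)=\varphi(\theta)\}.$$
The points of $\Sigma$ that are regular for $\mathcal A$ with gradient $w$ form a relatively open set. It is non-empty, as it contains $\theta\mathbf 1+\alpha(a^0-\mathcal A(a^0)\mathbf 1)$ for small $\alpha>0$.

The points of $\Sigma'$ that are regular for $\mathcal A'$ are dense in $\Sigma'$. Indeed, let regular points $b^m$ tend to $b\in\Sigma'$. The points $b^m+(\varphi(\theta)-\mathcal A'(b^m))\mathbf 1$ are regular, tend to $b$, and eventually lie in $\Sigma'$.

So there is a regular point $a\in\Sigma$ with gradient $w$ such that $\psi(a)$ is regular for $\mathcal A'$. Near $a$, the right side of (6) is a sum of functions of one coordinate each. Adding $s/w_i$ to $a_i$ and $t/w_j$ to $a_j$ therefore gives
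$$\varphi(\theta+s+t)-\varphi(\theta+s)-\varphi(\theta+t)+\varphi(\theta)=0$$
for all small $s,t$. The continuous function $s\mapsto\varphi(\theta+s)-\varphi(\theta)$ is additive near 0, hence linear near 0.

Thus $\varphi$ is locally affine on $(0,1)$, and so it is affine. As it fixes 0 and 1, it is the identity. Then $\mathcal F=\mathcal F'$, and Lemma 2 gives $u=u'$ and $\mathcal A=\mathcal A'$. $\square$

### A.2 Proofs for the Hierarchy

**Proof of Lemma 3:** The right side of (4) is non-decreasing in $R$. It equals $(1-\mu_k(R))\mu_p(S)+\mu_k(R)\mu_p(S\cup\{k\})$, so it is also non-decreasing in $S$. It is 0 on the empty set and 1 on the full set. Hence $\mu^*$ is an FM.

Give values in $[0,1]$ to the nodes of $\mathrm{Ch}(p)\setminus\{k\}$ and of $\mathrm{Ch}(k)$. Let $S_t$ and $R_t$ be the respective subsets where the value exceeds $t$. The value of $k$ is $b=\int_0^1\mu_k(R_t)\,dt$. By (1), the contraction changes the value of $p$ by
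$$\int_0^1\big(\mu_k(R_t)-1_{\{t<b\}}\big)\,\Delta_k\mu_p(S_t)\,dt.$$
Under R1, the function $t\mapsto\mu_k(R_t)$ is non-increasing and $\{0,1\}$-valued with integral $b$, so the first factor vanishes almost everywhere. Under R2, the second factor is constant and the first has integral 0. $\square$

**Proof of Lemma 4:** It suffices to show that any $i_1\in\mathrm{Lf}(c_1)$ and $i_2\in\mathrm{Lf}(c_2)$ lie below the same child of $r'$. Suppose that they lie below distinct children $q_1$ and $q_2$. We may assume that $c_1$ precedes $c_2$ in the given ordering.

*Step 1: a plane in which $\mathcal A$ bends.* Let $j\in\{1,2\}$. By Lemma 1(b), there are a $\{0,1\}$-valued context $z_j$ and numbers $\gamma_j\in[\eta,1]$, $m_j\in[0,1]$ such that
$$\mathcal A_{c_j}(t,z_j)=m_j+\gamma_j(t-\tfrac12),$$
where $t\in[0,1]$ is the coordinate $i_j$. For $s\in[-1,1]$, put $v_j(s)=2\big(\frac{1+s}2,z_j\big)-2m_j\mathbf 1$. This vector has entries in $[-2,2]$, and only its coordinate $i_j$ depends on $s$. By (2), $\mathcal A_{c_j}(v_j(s))=\gamma_js$.

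Let $w_j$ be $\gamma_j$ times the weight of $c_j$. Then $w_j\ge\omega:=\eta^2/(4n)$. For $(s,t)\in[-\omega,\omega]^2$, assign values to the leaves of $k$ as follows:

| children of $k$ | before $c_1$ | $c_1$ | between $c_1$ and $c_2$ | $c_2$ | after $c_2$ |
|---|---|---|---|---|---|
| values of their leaves | $2$ | $v_1(s/w_1)+\mathbf 1$ | $0$ | $v_2(-t/w_2)-\mathbf 1$ | $-2$ |

The values of the children lie in $[-2,2]$ and are non-increasing along the ordering. So $k$ has value $h+s-t\in[-2,2]$, for a constant $h\in[-2,2]$.

Let $\ell$ and $S$ attain $\iota_k$. Set the leaves below $\ell$ to $h$, those below $S$ to 2, and all remaining leaves to $-2$. This defines a point $a(s,t)\in[-3,3]^N$ with
$$\mathcal A(a(s,t))=f(s-t).$$
Here $f$ is affine with slope $\Delta_k\mu_r(S\cup\{\ell\})$ on $[-2\omega,0]$, and affine with slope $\Delta_k\mu_r(S)$ on $[0,2\omega]$. These slopes differ by at least $\eta$.

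*Step 2: a square on which $\mathcal A'$ is affine.* Evaluate $\mathcal A'$ at $a(s,t)$. The nodes on the path from $i_1$ to $q_1$ have values that are continuous non-decreasing functions of $s$ alone. Those on the path from $i_2$ to $q_2$ have values that are continuous non-increasing functions of $t$ alone. All other non-root nodes have constant values.

Consider the pairs formed by a node on the first path and a sibling of it that lies on neither path. These siblings have disjoint leaf sets that avoid $i_1$ and $i_2$, so there are at most $n-2$ such pairs. For each pair, the difference of the two values is a continuous monotone function on $[-\omega,\omega]$. The second path gives at most $n-2$ further such functions. Add the continuous non-decreasing function
$$s\mapsto\mathcal A'_{q_1}(a(s,s))-\mathcal A'_{q_2}(a(s,s)).$$

Each of these at most $2n-3$ functions changes sign at most once. Cutting $[-\omega,\omega]$ at a zero of each function that changes sign leaves an interval $I=[s_0,s_1]$, of length $e\ge\omega/n$, on which each function is everywhere $\ge0$ or everywhere $\le0$.

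The difference between the values of $q_1$ and $q_2$ is non-decreasing in both $s$ and $t$. On $I^2$, it therefore lies between its values at $(s_0,s_0)$ and $(s_1,s_1)$, and does not change sign either. Consequently, the children of each internal node of $\mathcal T'$ can be sorted by one ordering that is valid on all of $I^2$. It follows that $\mathcal A'(a(s,t))$ is affine on $I^2$.

*Step 3: comparison.* For a function $G$ on $I^2$, consider
$$G(s_1,s_0)+G(s_0,s_1)-G(s_0,s_0)-G(s_1,s_1).$$
For $G=\mathcal A'\circ a$, this quantity is 0. For $G=\mathcal A\circ a$, it is $f(e)+f(-e)-2f(0)$, whose absolute value is at least $\eta e\ge\eta^3/(4n^2)$. By (2), $|\mathcal A-\mathcal A'|\le6\delta$ on $[-3,3]^N$. Hence $\eta^3/(4n^2)\le24\delta$, which contradicts $(\ast)$. $\square$

**Proof of Lemma 5:** Write $D=\mathrm{Ch}(k)$ and $\mu=\mu_k$. Call $S\subseteq D$ *balanced* if $\eta/4\le\mu(S)\le1-\eta/4$. An ordering of $D$ *passes through* $S$ if $S$ is one of its initial segments.

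*Step 1: each balanced set selects a child of $r'$.* Let $S$ be balanced. Since $|D|\le n$, every ordering through $S$ has a heavy element in $S$ and one outside $S$. The weights inside $S$ depend only on how $S$ is ordered, and those outside depend only on how $D\setminus S$ is ordered. So if $c_1\in S$ and $c_2\notin S$ are each heavy in some ordering through $S$, they are heavy in a common one.

By Lemma 4, there is thus a single child $q(S)$ of $r'$ above the leaves of every element that is heavy in some ordering through $S$. If $S\subseteq\tilde S$ are both balanced, some ordering passes through both, and so $q(S)=q(\tilde S)$.

*Step 2: the selected children are almost decisive.* Since $\beta_k\ge\eta$, there is a set $S_0$ with $\eta\le\mu(S_0)\le1-\eta$. Put
$$q=q(S_0),\qquad Q=\{c\in D:\mathrm{Lf}(c)\subseteq\mathrm{Lf}'(q)\}.$$
We claim that
$$\mu(D\setminus Q)\le\eta/4\qquad\text{and}\qquad\mu(Q)\ge1-\eta/4.\tag{7}$$

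Add the elements of $D\setminus(Q\cup S_0)$ to $S_0$ one at a time. Suppose that the current set $S$ is balanced and that $q(S)=q$. The next element is not in $Q$, so it is not heavy in any ordering through $S$. Adding it therefore raises $\mu$ by less than $\eta/(4n)$. The total increase so far is at most $\eta/4$, so the new set is balanced, and by Step 1 it selects $q$.

By induction, $S_0\cup(D\setminus Q)$ is balanced and selects $q$. Take an ordering through both $D\setminus Q$ and this set. No element of $D\setminus Q$ is heavy in it, and their weights sum to $\mu(D\setminus Q)$. This proves the first inequality.

Removing the elements of $S_0\setminus Q$ from $S_0$ one at a time shows in the same way that $S_0\cap Q$ is balanced and selects $q$. In an ordering through both $S_0\cap Q$ and $Q$, no element of $D\setminus Q$ is heavy, and their weights sum to $1-\mu(Q)$. This proves (7).

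*Step 3: a leaf outside $q$ would reverse a preference.* Suppose that there is a leaf $i\in\mathrm{Lf}(k)\setminus\mathrm{Lf}'(q)$. Then $i\notin\mathrm{Lf}(Q)$. By Lemma 1(b), there are $z\in\{0,1\}^{\mathrm{Lf}(k)\setminus\{i\}}$, $\gamma\ge\eta$ and $m\in[0,1]$ with
$$\mathcal A_k(t,z)=m+\gamma(t-\tfrac12),$$
where $t\in[0,1]$ is the coordinate $i$. Let $\tilde z$ be $z$ with all coordinates in $\mathrm{Lf}(Q)$ replaced by $m$. At $(t,\tilde z)$, the children in $Q$ have value $m$ and the others have values in $[0,1]$. By monotonicity and (7),
$$m-\eta/4\le m\,\mu(Q)\le\mathcal A_k(t,\tilde z)\le m+(1-m)\,\mu(D\setminus Q)\le m+\eta/4.$$
Thus $\mathcal A_k(t,z)-\mathcal A_k(t,\tilde z)$ is at most $-\eta/4$ for $t=0$, and at least $\eta/4$ for $t=1$.

By Lemma 1(b), fix a context $y$ outside $\mathrm{Lf}(k)$ in which $\mathcal A=L_k\mathcal A_k+d$. Since $L_k\ge\eta$, the difference $\mathcal A(t,z,y)-\mathcal A(t,\tilde z,y)$ is at most $-\eta^2/4$ for $t=0$, and at least $\eta^2/4$ for $t=1$. As $2\delta<\eta^2/4$, we obtain
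$$\mathcal A'(0,z,y)<\mathcal A'(0,\tilde z,y)\qquad\text{and}\qquad\mathcal A'(1,z,y)>\mathcal A'(1,\tilde z,y).$$

However, $q$ is the only child of $r'$ whose value can change when $z$ is replaced by $\tilde z$, and its value does not depend on $t$. Since $C_{\mu'_{r'}}$ is non-decreasing, the two strict inequalities cannot both hold. Hence $\mathrm{Lf}(k)\subseteq\mathrm{Lf}'(q)$. $\square$

**Proof of Theorem 2:** Let $p$ and $p'$ be internal nodes of the two models with the same leaf set. By Lemma 2(b) and (5),
$$\|\mathcal A_p-\mathcal A'_{p'}\|<\eta^3/(96n^2).$$
The two sub-models have at most $n$ leaves. Their margins are at least $\eta$, since passing to a subtree can only increase the influences of its leaves. Lemma 5 thus applies to them in both directions.

Let $k$ be an internal child of $p$. Then $\mathrm{Lf}(k)\subseteq\mathrm{Lf}'(q)$ for a child $q$ of $p'$. This node is internal, since it has at least two leaves. In turn, $\mathrm{Lf}'(q)\subseteq\mathrm{Lf}(\ell)$ for a child $\ell$ of $p$. Distinct children have disjoint leaf sets, so $\ell=k$ and $\mathrm{Lf}(k)=\mathrm{Lf}'(q)$.

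By symmetry, the internal children of $p$ and $p'$ have the same leaf sets. The remaining leaves are children of both nodes. Induction from the roots gives $\mathcal T=\mathcal T'$.

The bound on the utilities is Lemma 2(a). The bound on the FMs follows from Lemma 2(b), since $\mu_k(S)$ is the value of $\mathcal A_k$ at the indicator vector of $\mathrm{Lf}(S)$. $\square$

**Proof of Theorem 3:** Suppose that $\mathcal F=\mathcal F'$ as functions, and choose any reduced form of each. By Lemma 3, the two reduced models compute this same function. In particular they satisfy A2, so their margins are positive. Theorem 2 with $\varepsilon=\rho=0$ shows that they have the same hierarchy, FMs and utilities.

Taking $\mathcal F'$ to be the model $\mathcal F$ itself proves item 1. The general case proves necessity in item 2, and sufficiency follows from Lemma 3.

Item 3 follows from item 2 and Theorem 1.

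For item 4, suppose that the preference orders agree. By Theorem 1, $u'_i=\varphi\circ u_i$, and $\mathcal F'$ computes the same function as the HCI of $\mathcal F$ equipped with the utilities $u'$. By item 2, the reduced forms agree. Conversely, if the reduced forms agree and $u'_i=\varphi\circ u_i$, then $\mathcal F'=\varphi\circ\mathcal F$, because a lattice model commutes with $\varphi$. $\square$

**Proof of Corollary 2:** We first show that an FM $\mu$ of a UHCI splits if and only if it can be obtained by contracting a removable node.

If $\mu$ is given by (4), take $B=\mathrm{Ch}(k)$. Then R1 gives S1 with $\nu=\mu_k$, and R2 gives S2.

Conversely, let $\mu$ split along $B$, and insert a new node $k$ with children $B$. Give it the FM $\nu$ in case S1, and the FM $R\mapsto\mu(R)/\mu(B)$ in case S2. In the latter case $\mu(B)>0$, since otherwise the criteria below $B$ would be useless. Give the parent the FM defined by $\mu_p(S)=\mu(S)$ and $\mu_p(S\cup\{k\})=\mu(S\cup B)$ for $S\cap B=\emptyset$. Then $k$ is removable, and (4) returns $\mu$.

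So if $\mathcal F$ is not reduced, or if one of its FMs splits, Lemma 3 provides a different model with the same function. Now let $\mathcal F$ be reduced with no FM that splits, and let $\mathcal F'$ compute the same function. By Lemma 2, $\mathcal F'$ has the same utilities, so it is dense. By Theorem 3, a sequence of contractions turns $\mathcal F'$ into $\mathcal F$. This sequence is empty, since its last step would produce an FM of $\mathcal F$ that splits.

This proves the first assertion. The second follows from it and from items 3 and 4 of Theorem 3. $\square$

**Proof of Corollary 3:** Let $\mathcal T'$ be a hierarchy that lacks one of the leaf sets of $\mathcal T$. The aggregation functions on $\mathcal T'$, with all choices of FMs allowed, form a compact set for $\|\cdot\|$. Indeed, they depend continuously on parameters that range over a polytope.

This set does not contain $\mathcal A$. Otherwise, by Theorem 3, contractions would turn $\mathcal T'$ into $\mathcal T$, whereas contractions only delete leaf sets. There are finitely many such hierarchies $\mathcal T'$, so $\mathcal A$ is at distance at least some $\delta_0>0$ from all these sets.

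Take $\varepsilon_0=\delta_0L/8$, with $L=\min_iL_i$. If $\varepsilon<\varepsilon_0$, Lemma 2(b) gives $\|\mathcal A-\mathcal A'\|<\delta_0$. Hence every leaf set of $\mathcal T$ occurs in $\mathcal F'$, and the bound on the scores is Lemma 2(a). $\square$
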